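# Global Robust Practical Output Regulation by Static Event-Triggered Control for Output Feedback Systems with ISS Inverse Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global robust practical output regulation for uncertain nonlinear systems in output feedback form. The inverse dynamics are input-to-state stable (ISS), the high-frequency gain is positive, and the relative degree $r$ and bounds on the uncertainty are known. The event-triggered solution of Liu and Huang uses an internal model and, for $r\ge2$, an observer. We show that neither is needed. For every $r$, the problem is solved by a static law $u=\kappa(e(t_k))$, in which the next event occurs when the error leaves an interval determined by $e(t_k)$. The law uses no clock, is Zeno-free, and tolerates small continuous measurement noise. We also determine how regular $\kappa$ can be if the whole class of plants is to be covered. It can be monotone if and only if $r=1$, continuous if and only if $r\le2$, and a staircase function for every $r$. The two impossibility statements hold for every Zeno-free sampling rule.

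## I. Introduction

The robust output regulation problem asks for an error feedback controller that makes an uncertain plant follow a class of references despite a class of disturbances. For nonlinear plants, the standard global solution attaches an internal model to the plant and then stabilizes the augmented system [3].

Event-triggered control implements a feedback law by holding the input constant until a monitored quantity reaches a threshold [4]. Liu and Huang used it to achieve global robust practical regulation, first for relative degree one [2] and then for systems in output feedback form with any relative degree [1]. The step from [2] to [1] adds an observer, and both the control law and the triggering mechanism have to be built recursively.

Other designs also rely on controller dynamics. Reference [5] uses dynamic high-gain scaling, and [6] uses an observer and an adaptive law. The event-triggered funnel controller of [7] treats first-order plants and carries an auxiliary state. The spiking controller of [8] assumes a linear plant that is already stabilizable by static output feedback. Linear plants lacking this property can be stabilized by automata with timers [9], [10], or by delayed measurements [11], [12], all of which measure time. The closest precedent for the present work is the suboptimal sliding mode algorithm [13], which handles relative degree two by storing the last extremal value of the output.

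In this paper, we ask how much of the architecture in [1] is necessary. We remove the internal model and the observer and allow no timer, so that the controller stores only the last sample of the error. For plants with ISS inverse dynamics, positive high-frequency gain and known bounds, the table shows whether a feedback function $\kappa$ of a given type exists for every plant and every accuracy.

| Relative degree | Monotone $\kappa$ | Continuous $\kappa$ | Staircase $\kappa$ |
|---|---|---|---|
| $r=1$ | yes | yes, smooth | yes |
| $r=2$ | no | yes, smooth | yes |
| $r\ge3$ | no | no | yes |

The first row is a standard high-gain fact, included for completeness. To our knowledge, the other two rows are new. The positive results need neither the regulator equations nor a polynomial steady-state input. Suppose in addition that $r\ge2$, the regulator equations are solvable, and the inverse dynamics have a locally linear gain. Then accuracy $\epsilon$ is achieved with an ultimate input bound independent of $\epsilon$, and with inter-event times that are eventually at least a constant times $\epsilon^{1/r}$.

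Three difficulties have to be overcome. First, derivatives of the error cannot be estimated by differences without a clock. We instead make the error oscillate under a constant input and read off its extrema. This uses a local form of the classical fact that a polynomial with real critical points is determined by its critical values, up to an affine change of variable [14]. Second, the plant may have finite escape time. We therefore run this procedure on a hierarchy of amplitudes and speeds, in the spirit of the zooming method of [15]. Third, the impossibility for $r\ge3$ must hold for arbitrary sampling. We prove it by following the order in which the derivatives change sign, an idea familiar from monotone cyclic feedback systems [16].

Section II formulates the problem. Section III proves the main results. Section IV gives an example, and Section V concludes. The appendix contains the case $r=1$ and one technical lemma.

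**Notation.** $|\cdot|$ is the Euclidean norm. A *staircase function* is constant on each member of a locally finite partition of $\mathbb R$ into intervals. Bounds on measurable signals hold almost everywhere.

## II. Problem Formulation and Preliminaries

Consider the system

$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x_i&=g_i(z,y,v,w)+x_{i+1},\quad i=1,\dots,r-1,\\
\dot x_r&=g_r(z,y,v,w)+b(w)u,\\
y&=x_1,\qquad e=y-q(v,w).
\end{aligned}\tag{1}
$$

All functions are $C^1$. The constant $w$ lies in a known compact set $\mathbb W$, on which $0<b_{\min}\le b(w)\le b_{\max}$. The signal $v$ belongs to a given family $\mathcal V$ of functions with values in a compact set and with a common Lipschitz constant. The trajectories of a neutrally stable exosystem $\dot v=Sv$ starting in a compact set form such a family.

**Assumption 2.1.** There are $\beta\in\mathcal{KL}$ and a known continuous nondecreasing function $\gamma\ge0$ such that, for all $v\in\mathcal V$, $w\in\mathbb W$ and continuous $e$, the solutions of $\dot z=f(z,e+q(v,w),v,w)$ satisfy

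$$
|z(t)|\le\beta(|z(t')|,t-t')+\gamma\Big(\sup_{[t',t]}|e|\Big),\qquad t\ge t'\ge0.\tag{2}
$$

**Remark 2.1.** We do not require $\gamma(0)=0$. In [1], $z-\mathbf z(v,w)$ is ISS with respect to $e$, where $\mathbf z(v,w)$ is a bounded steady state. Hence every plant treated in [1] satisfies Assumption 2.1.

From now on, the first component of $x$ is $e$ rather than $y$. Then

$$
\dot x=Ax+b(w)Bu+d,\qquad e=x_1,\qquad |d_i|\le\Gamma_i(|z|+|e|).\tag{3}
$$

Here $(A,B)$ is the chain of $r$ integrators, $d_1=g_1-\frac{d}{dt}q(v,w)$, $d_i=g_i$ for $i\ge2$, and the $\Gamma_i$ are known nondecreasing functions.

The measurement is $\hat e=e+\nu$, where $\nu$ is continuous noise. A *static law* has the form

$$
\begin{aligned}
u(t)&=\kappa(s_k),\quad t\in[t_k,t_{k+1}),\qquad s_k=\hat e(t_k),\\
t_{k+1}&=\inf\{t>t_k:\ \hat e(t)\notin(\ell_-(s_k),\ell_+(s_k))\},
\end{aligned}\tag{4}
$$

where $t_0=0$ and $\ell_-(s)<s<\ell_+(s)$. We call $(\ell_-(s),\ell_+(s))$ the *window* of $s$.

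**Problem 2.1.** Given $\epsilon>0$, find a static law and $\bar\nu>0$ such that, for every initial state, $v\in\mathcal V$, $w\in\mathbb W$ and $|\nu|\le\bar\nu$:

1. the solution exists and is bounded on $[0,\infty)$, and $\inf_k(t_{k+1}-t_k)>0$;
2. $|e(t)|\le\epsilon$ for all sufficiently large $t$.

We first design a controller with discrete memory for the normalized system

$$
\frac{d\xi}{d\tau}=A\xi+B\omega+p,\tag{5}
$$

which has input $\omega$, output $\xi_1$ and perturbation $p$.

A *program* is a finite acyclic directed graph with a root. Each node $n$ has a real *level* $\ell(n)$. Each nonterminal node has an input $\omega(n)\neq0$ and two successors $n^\pm$ with $\ell(n^-)<\ell(n)<\ell(n^+)$. Each terminal node is marked *success* or *failure*.

A *$\theta$-run* is a solution of (5) with $|p|\le\theta$, together with a path in the graph, subject to two rules:

- While the run is at $n$, we have $\omega=\omega(n)$ and $\ell(n^-)-\theta\le\xi_1\le\ell(n^+)+\theta$.
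- The run may pass to $n^\pm$ only when $|\xi_1-\ell(n^\pm)|\le\theta$.

A run continues until it reaches a terminal node, or else forever. The tolerance $\theta$ will cover the nonlinearities, the noise, and small displacements of the levels.

## III. Main Result

### A. A program that brings the state close to rest

**Lemma 3.1.** Let $r\ge2$. There are constants $\sigma\in(0,1]$ and $H,\Omega,K_0\ge1$, depending only on $r$, such that for every $\eta\in(0,\sigma)$ there are a program and $\theta\in(0,1]$ with the following properties.

- **(P1)** All levels and inputs satisfy $|\ell(n)|\le H-1$ and $|\omega(n)|\le\Omega$. The root has level $0$, and its successors have levels outside $[-2\sigma,2\sigma]$. Success nodes have $|\ell(n)|\le\eta$.
- **(P2)** Every $\theta$-run from the root with $|\xi(0)|\le\sigma$ ends at a success node with $|\xi|\le\eta$.
- **(P3)** Every $\theta$-run from the root that ends at a success node ends with $|\xi|\le K_0$, whatever $\xi(0)$ is.
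- **(P4)** If $r=2$, the root has positive input, and every other nonterminal node has $\ell(n)\ge1$ and $\omega(n)<0$.

*Proof.* Steps 1–3 treat $r\ge3$, and Step 4 treats $r=2$.

**Step 1: Steering by levels.** Call a program a *chain* if its nonterminal nodes form one path leading to its only success node. We claim that for each $R$ there is $R'$ with the following property. For $|\chi|,|\chi'|\le R$ and $\zeta>0$, there are a chain and $\delta>0$ such that:

- the levels and inputs are bounded by $R'$;
- the root has level $\chi_1$, and the success level is within $\zeta$ of $\chi'_1$;
- every $\delta$-run from the root with $|\xi(0)-\chi|\le\delta$ succeeds with $|\xi-\chi'|\le\zeta$.

Take $p=0$. The integrator chain sampled with period one is controllable. Hence an input with $r$ constant pieces, depending linearly on $(\chi,\chi')$, steers $\chi$ to $\chi'$. Perturb its values to make them nonzero, so that $\xi_1$ is a nonconstant polynomial on each piece. Then shift the right endpoints of the pieces, one after another, so that $\xi_2\ne0$ at each of them. If these changes are small, the final state is within $\zeta/2$ of $\chi'$, and the input and trajectory are bounded by a number $R'-1$ depending only on $R$.

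Insert a division point shortly before each local extremum of $\xi_1$ interior to a piece. On every resulting interval $[\tau',\tau'']$, the input is constant, $\xi_2(\tau'')\ne0$, and $\xi_1$ takes the value $\xi_1(\tau'')$ only at $\tau''$.

Give this interval a node with that input and with level $\xi_1(\tau')$. Its successor in the direction of $\xi_1(\tau'')$ is the node of the next interval. For the last interval, it is the success node, with level $\xi_1(\tau'')$. The other successor is a failure node at level $R'$ or $-R'$.

Suppose, say, that $\xi_1(\tau'')>\xi_1(\tau')$, and continue the nominal solution with the same input to $\tau''+h$, with $h>0$ small. Its output is strictly below the target level on $[\tau',\tau''-h]$, is strictly above it at $\tau''+h$, and stays away from $-R'$. By continuous dependence, a run with small enough tolerance that starts close enough to $\xi(\tau')$ moves to the intended successor during $[\tau''-h,\tau''+h]$. Its state is then as close to $\xi(\tau'')$ as we wish. Backward induction over the intervals proves the claim.

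**Step 2: Reading the state from extrema.** The unperturbed output from $\chi$ under $\omega=1$ is

$$
P_\chi(\tau)=\frac{\tau^r}{r!}+\sum_{i=1}^r\chi_i\frac{\tau^{i-1}}{(i-1)!}.
$$

Choose $\chi^*$ so that $P_{\chi^*}(0)=0$ and $P'_{\chi^*}$ vanishes at $1,\dots,r-1$. Put $c_i=P_{\chi^*}(i)$ for $i=0,\dots,r$. The increments $c_i-c_{i-1}$ alternate in sign, and the last one is positive. Fix $\mu>0$ such that all of them have modulus at least $5\mu$.

For $\chi$ near $\chi^*$, the derivative $P'_\chi$ has simple zeros $\tau_i(\chi)$ near $i$, for $i=1,\dots,r-1$. Also, $P_\chi$ equals $c_r$ at a time $\tau_r(\chi)$ near $r$. Let $F(\chi)$ be the state at that time. Put $\tau_0(\chi)=0$ and

$$
\Phi_i(\chi)=P_\chi(\tau_i(\chi)),\qquad \Phi=(\Phi_0,\dots,\Phi_{r-1}).
$$

Since $P'_\chi$ vanishes at $\tau_1,\dots,\tau_{r-1}$, the derivative of $\Phi$ at $\chi^*$ evaluates a polynomial of degree at most $r-1$ at $0,\dots,r-1$. It is therefore invertible. Fix a closed ball $\mathcal B$ about $\chi^*$ on which $\Phi$ is injective, $F$ is continuous, $|\tau_i(\chi)-i|<1/2$, and $|\Phi_i(\chi)-c_i|\le\mu/2$.

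We define a graph, called the *probe*, all of whose inputs equal $1$. Let $h=2\mu/L$ for an integer $L$, and let $H_0=\max_i|c_i|+3\mu$. For $i\le r-1$, phase $i$ is as follows when $c_i$ is a local maximum. For a minimum, all directions are reversed.

- The phase starts at a *waiting node*. Its upper successor is rung $0$, and its lower successor is a failure node at $-H_0$.
- Rung $l$ has level $c_i-\mu+lh$, for $l=0,\dots,L$. Rung $L$ is a failure node.
- For $l<L$, the upper successor of rung $l$ is rung $l+1$. Its lower successor is the waiting node, at level $c_i-2\mu$, of a separate copy of phase $i+1$.

Phase $r$ consists of a waiting node whose successors are an *exit node* at $c_r$ and a failure node at $-H_0$. The first waiting node has a level $\hat c_0$ with $|\hat c_0-c_0|\le\mu/2$, to be fixed in Step 3. Each exit node determines the levels $\hat c_1,\dots,\hat c_{r-1}$ of the last rungs visited, and hence a record $\hat c=(\hat c_0,\dots,\hat c_{r-1})$.

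Consider a $\theta$-run of the probe from $\chi\in\mathcal B$. On $[0,r+1]$ it stays within $C\theta$ of the unperturbed solution, where $C$ depends only on $r$. Put $\theta'=(C+1)\theta$ and assume $\theta'<\min\{\mu/4,h\}$. We show by induction that phase $i\le r-1$ ends without failure during $(\tau_i(\chi),\tau_{i+1}(\chi))$.

Suppose that $c_i$ is a maximum. The phase begins in $[\tau_{i-1},\tau_i)$, and the level $-H_0$ is out of reach. Since $P_\chi(\tau_i)\ge c_i-\mu/2$, rung $0$ is reached before $\tau_i$. From then until $\tau_i$ we have $P_\chi\ge c_i-\mu-\theta'$, so the run cannot pass to the level $c_i-2\mu$. On $[\tau_{i-1},\tau_{i+1}]$ we have $P_\chi\le c_i+\mu/2$, so rung $L$ is not reached. Finally, $P_\chi(\tau_{i+1})\le c_i-4\mu$, so the phase ends before $\tau_{i+1}$. This completes the induction.

The last rung was reached during the phase, and at time $\tau_i$ the run is at that rung or a lower one. Therefore

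$$
|\Phi_i(\chi)-\hat c_i|\le h+\theta'\le2h.\tag{6}
$$

In phase $r$, the polynomial $P_\chi$ is strictly increasing and $P_\chi(r+1)>c_r$. By compactness of $\mathcal B$, the run reaches an exit node for small $\theta$. Its state there tends to $F(\chi)$ as $\theta\to0$, uniformly in $\chi$.

**Step 3: Assembly.** Take a chain from $0$ to $\chi^*$, with $\zeta$ equal to the radius of $\mathcal B$, and let $\delta_0$ be its tolerance. Identify its success node with the first waiting node of the probe. This fixes $\hat c_0$. Choose $\sigma\le\min\{1,\delta_0\}$ so that the successors of the root have levels outside $[-2\sigma,2\sigma]$. None of these choices depends on $\eta$.

Given $\eta$, take for each $\psi\in F(\mathcal B)$ a chain from $\psi$ to $0$ with $\zeta=\eta$ and tolerance $\delta_\psi$. Its root has level $c_r$. Finitely many of the open balls with centers $\psi$ and radii $\delta_\psi/2$ cover $F(\mathcal B)$. Let $\delta$ be the least of the corresponding $\delta_\psi$. Since $F\circ\Phi^{-1}$ is uniformly continuous on $\Phi(\mathcal B)$, we can choose $h$ such that, on $\mathcal B$,

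$$
\max_i|\Phi_i(\chi)-\Phi_i(\chi')|\le4h\quad\Longrightarrow\quad|F(\chi)-F(\chi')|\le\delta/4.
$$

For each exit node, choose $\chi'\in\mathcal B$ with $\max_i|\Phi_i(\chi')-\hat c_i|\le2h$. If there is none, mark the node as a failure. Otherwise, choose a ball of the cover that contains $F(\chi')$, and identify the exit node with the root of the corresponding chain. Finally, take $\theta\le\min\{1,\delta_0,\delta\}$ so small that Step 2 applies and the probe ends within $\delta/4$ of $F(\chi)$.

A run with $|\xi(0)|\le\sigma$ enters the probe at some $\chi\in\mathcal B$ with $|\chi_1-\hat c_0|\le\theta$. By (6), it leaves the probe within $\delta/4+\delta/4+\delta_\psi/2\le\delta_\psi$ of the selected center $\psi$. This proves (P2).

Property (P1) holds because $R'$ in Step 1 does not depend on $\zeta$. Every successful run passes the first waiting node, rung $0$ of each phase, and an exit node. Between these, its output makes $r$ alternating increments of modulus at least $\mu$. Lemma A.1(ii) gives (P3).

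**Step 4: The case $r=2$.** Let $h=1/L\le1/2$ and use the following program, in which $0\le l<L$ and rung $L$ is a failure node at level $5/2$.

| Node | Level | Input | Lower successor | Upper successor |
|---|---|---|---|---|
| root | $0$ | $1$ | failure at $-1$ | $n_1$ |
| $n_1$ | $1$ | $-1$ | failure at $-1$ | rung $0$ |
| rung $l$ | $\frac32+lh$ | $-1$ | drift $l$ | rung $l+1$ |
| drift $l$ | $\frac32+(l-1)h$ | $-h$ | success at $0$ | failure at $3$ |

Properties (P1) and (P4) hold with $\sigma=1/4$, $H=4$ and $\Omega=1$. A successful run passes the levels $1$, $3/2$ and $0$, so Lemma A.1(ii) gives (P3) for $\theta\le1/8$.

For (P2), fix $h$ and let $o(1)$ denote terms that vanish uniformly as $\theta\to0$. Each stage below takes bounded time, so $\xi_2^2/2-\omega\xi_1$ is conserved during it up to $o(1)$.

Starting from $|\xi(0)|\le1/4$, the output stays above $-9/32-o(1)$. It crosses level $1$ upward with $\xi_2^2/2\in[3/4,41/32]+o(1)$. Under the input $-1$, it then peaks at a value in $[7/4,73/32]+o(1)$, strictly between rungs $0$ and $L$.

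A drift level lies $h$ below a rung already reached. A drift node is therefore entered only after the peak, at a depth between $h-o(1)$ and $2h+o(1)$. At that time $\xi_2<0$ and $2h-o(1)\le\xi_2^2\le4h+o(1)$. The output then descends by at most $5/2$ under the input $-h$, and the run succeeds with $|\xi|^2\le9h+o(1)$. Choose $10h\le\eta^2$ and then $\theta$ small. $\square$

### B. The static law

Let $r\ge2$. Take $\sigma,H,\Omega,K_0$ from Lemma 3.1 and $K$ from Lemma A.1. Put

$$
\Lambda=\max\{2,\ K(1+K_0)/\sigma,\ H/\sigma\},\qquad\eta=\sigma/(2^r\Lambda).
$$

Let $\Pi$ and $\theta$ be the corresponding program and tolerance. Reducing $\theta$ preserves Lemma 3.1. We may thus assume that $\theta\le\eta$, and that $\theta<|\omega(n)|$ and $4\theta\le|\ell(n^\pm)-\ell(n)|$ at every nonterminal node. All these objects depend only on $r$. The mirror image $-\Pi$, obtained by negating levels and inputs, also satisfies (P1)–(P3).

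**Scales.** For $m\ge0$, put

$$
E_m=\epsilon\Lambda^m,\qquad a_m=\frac{E_m}{\Lambda H},\qquad D_{m,i}=\Gamma_i\big(\gamma(E_m)+2E_m\big).
$$

Call $d$ *$m$-bounded* if $|d_i|\le D_{m,i}$ for all $i$. This holds whenever $|e|\le E_m$ and $|z|\le\gamma(E_m)+E_m$. Choose integers $j_m$ such that $j_{m+1}\ge j_m+2$ and

$$
rD_{m+1,i}\le\theta a_m\big(b_{\min}^{1/r}2^{j_m}\big)^i,\qquad i=1,\dots,r.\tag{7}
$$

The integers $j\ge j_0$ are called *modes*, and $\{j_m,\dots,j_{m+1}-1\}$ is *block* $m$. Put $\alpha_{j_m}=a_m$, and put $\alpha_j=a_{m+1}$ for the other modes of block $m$. With $\lambda_j=b(w)^{1/r}2^j$, the scaling of mode $j$ is

$$
x_i=\alpha_j\lambda_j^{i-1}\xi_i,\qquad u=\alpha_j2^{rj}\omega,\qquad\tau=\lambda_jt.\tag{8}
$$

It turns (3) into (5) with $p_i=d_i/(\alpha_j\lambda_j^i)$. The unknown gain $b(w)$ does not enter the scaling of $e$ or $u$, so the controller does not need it. By (7),

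$$
d\text{ is }(m+1)\text{-bounded}\quad\Longrightarrow\quad|p|\le\theta\text{ in every mode }j\ge j_m.\tag{9}
$$

Write $\|x\|_j$ for $|\xi|$ in (8). Then

$$
\|x\|_{j-1}\le2^{r-1}\Lambda\|x\|_j,\qquad\|x\|_{j_{m+1}-1}\le\Lambda^{-1}\|x\|_{j_m}.\tag{10}
$$

**Thresholds.** Give each mode one copy of $\Pi$ and one of $-\Pi$. For every node $n$ of mode $j$ other than a root, choose a *threshold* $s(j,n)$ with

$$
|s(j,n)/\alpha_j-\ell(n)|\le\theta/2,\qquad|s(j,n)|\ge\alpha_j\theta/4.
$$

Each choice is made from a set containing an interval, so the thresholds can be taken pairwise distinct. Since $\alpha_j\to\infty$, they form a locally finite set $\mathcal L$. This set is unbounded in both directions and does not contain $0$.

Assign to $s=s(j,n)$ an *instruction* $(j',n')$ as follows.

- If $n$ is nonterminal, then $(j',n')=(j,n)$.
- If $n$ is a success node, then $j'=\max\{j-1,j_0\}$.
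- If $n$ is a failure node and $j$ is in block $m$, then $j'=j_{m+2}-1$, the highest mode of block $m+1$.

In the last two cases, $n'$ is the root of $\Pi$ if $s<0$ and the root of $-\Pi$ if $s>0$. Define

$$
\kappa(s)=\alpha_{j'}2^{rj'}\omega(n'),\qquad\ell_\pm(s)=s(j',n'^{\pm}).\tag{11}
$$

Then

$$
s-\ell_-(s)\ge3\theta\alpha_{j'},\qquad\ell_+(s)-s\ge3\theta\alpha_{j'}.\tag{12}
$$

For nonterminal $n$, this follows from the choice of $\theta$. At a success node, $|s|\le2\eta\Lambda\alpha_{j'}\le\sigma\alpha_{j'}$. At a failure node, $|s|\le Ha_{m+1}\le\sigma\alpha_{j'}$. In both cases, (12) follows from (P1) and $\theta\le\sigma/8$.

**Extension to $\mathbb R$.** Surround the thresholds by open intervals whose closures are disjoint and avoid $0$. Keep the instruction and (11) constant on each such interval. Any remaining point $s$ lies between two consecutive thresholds $s'<s''$. Give it the window $(s',s'')$, and let $\kappa$ be any locally bounded extension satisfying

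$$
|\kappa(s)|\ge\min\{|\kappa(s')|,|\kappa(s'')|\}\quad\text{if }0\notin(s',s'').\tag{13}
$$

Note that $(s',s'')$ is contained in the windows of both $s'$ and $s''$, because those windows have their endpoints in $\mathcal L$.

The choice $\kappa(s)=\kappa(s')$ gives a staircase function. If $r=2$, then (P4) and the choice of roots give $s\kappa(s)<0$ on $\mathcal L$. We can then interpolate smoothly and monotonically across each gap not containing $0$. Across the gap containing $0$, we interpolate smoothly so that $s\kappa(s)<0$ for $s\ne0$ and $\kappa(s)=-s$ near $0$. This gives $\kappa(s)=-\rho(s)s$ with $\rho$ smooth and positive.

### C. Solvability

**Theorem 3.1.** Under Assumption 2.1, for every $r\ge1$ and $\epsilon>0$, Problem 2.1 is solvable by a static law (4) with a staircase function $\kappa$. If $r\le2$, one can instead take $\kappa(s)=-\rho(s)s$ with $\rho$ smooth and positive. If $r=1$, this function can also be taken decreasing.

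In each case there is $\tau_{\min}>0$, independent of the initial state and of $v,w,\nu$, such that on every solution all but finitely many inter-event times are at least $\tau_{\min}$.

*Proof.* The case $r=1$ is in Appendix A. For $r\ge2$, use the law above with $\bar\nu=\theta a_0/2$.

Since $\hat e$ is continuous, $s_k\in\mathcal L$ for $k\ge1$. The *active* mode and block are those of the current instruction. While block $m$ is active, $|e|\le Ha_{m+1}=E_m$. By (12),

$$
|e(t_{k+1})-e(t_k)|\ge2\theta a_0,\qquad k\ge1.\tag{14}
$$

A *cycle* is a passage from a root to a terminal node. By (9), a cycle in block $m$ during which $d$ is $(m+1)$-bounded is a $\theta$-run in the scaling of its mode. The block index rises by one at a failure. It falls by one at a success in mode $j_m$, $m\ge1$, and otherwise does not change.

Call a cycle in mode $j$ *good* if it starts with $\|x\|_j\le\sigma$. We use two facts.

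**(F1)** A good cycle in a mode $j$ of block $m$, during which $d$ is $(m+1)$-bounded, can only end in success. It ends with $\|x\|_j\le\eta\le K_0$, and the next cycle is good. This follows from (P2) and (10).

**(F2)** Suppose that on $[t',t'')$ only blocks below $m$ are active and $d$ is $(m+1)$-bounded. If $\|x(t')\|_{j_m}\le K_0$ and block $m$ is entered at $t''$, then the cycle starting at $t''$ is good.

Indeed, in the scaling of mode $j_m$ we have $|\xi_1|\le H$, $|\omega|\le\Omega$ and $|p|\le1$ on this interval. Lemma A.1(i) and (10) give

$$
\|x(t'')\|_{j_{m+1}-1}\le K(1+K_0)/\Lambda\le\sigma.
$$

**Step 1: Boundedness.** Consider the solution on its maximal interval $[0,T_{\max})$. Choose $M\ge1$ so large that the instructions of $s_0$, if it has one, and of the adjacent thresholds lie in blocks below $M$. Require also that

$$
\beta(|z(0)|,0)\le E_M,\qquad\|x(0)\|_{j_M}\le K_0,\qquad|u(0)|\le\Omega a_M2^{rj_M}.
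$$

The interval $[t_0,t_1)$ then satisfies the bounds on $\xi_1$ and $\omega$ used in (F2) for $m=M$, even if $s_0$ has no instruction.

Until block $M+1$ is entered, $|e|\le E_M$, so $d$ is $M$-bounded by (2). By (F2) with $t'=0$, the first visit to block $M$, if there is one, starts with a good cycle. By (F1), this visit can only end by a descent with $\|x\|_{j_M}\le K_0$. By (F2), the next visit again starts with a good cycle, and so on. Thus no failure occurs in block $M$, and block $M+1$ is never entered.

It follows that $e,z,d$ and $u$ are bounded. Lemma A.1(i), in the scaling of mode $j_{M+1}$, shows that $x$ is bounded. Hence $\dot e$ is bounded, and (14) bounds the inter-event times from below. Therefore $T_{\max}=\infty$, and property 1 holds.

**Step 2: Finitely many events.** Suppose that there is a last sample $s$. If $s$ has no instruction and its window contains $0$, then that window lies between the two thresholds following a root of mode $j_0$. Hence $|e|\le Ha_0<\epsilon$.

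In every other case, (11) and (13) provide an instruction $(j,n)$ whose window contains that of $s$ and for which $|u|\ge\alpha_j2^{rj}|\omega(n)|$. Let $m$ be its block. Then $|e|\le E_m$ after the last event, so $d$ is eventually $m$-bounded by (2). In the scaling of mode $j$, the input is constant with modulus greater than $\theta$, while eventually $|p|\le\theta$. Thus $x_r$ is unbounded, contradicting Step 1.

**Step 3: Infinitely many events.** Now there are infinitely many cycles. Let $m$ be the largest block that is active at arbitrarily late times. After some time $T$, only blocks up to $m$ are active and, by (2), $d$ is $m$-bounded.

Suppose that $m\ge1$. No failure occurs in block $m$ after $T$, so every visit to this block ends with a successful cycle in mode $j_m$. Take such a cycle that starts after $T$. By (P3), it ends with $\|x\|_{j_m}\le K_0$. By (F2), the next visit to block $m$ starts with a good cycle. By (F1), all the following cycles are good as long as they remain in blocks $m$ and $m-1$.

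If $m=1$, the cycles then stay in block $0$ forever. If $m\ge2$, block $m-1$ is left downward with $\|x\|_{j_{m-1}}\le K_0$. Applying (F2) and (F1) to block $m-1$, as in Step 1, shows that no later failure occurs there. In both cases block $m$ is never entered again, a contradiction.

Thus $m=0$, and eventually $|e|\le E_0=\epsilon$. Lemma A.1(i) also gives $\|x\|_{j_1}\le K$ eventually, so $|\dot e|\le(K+1)a_1\lambda_{j_1}$. Together with (14), this gives, for large $t$ and $k$,

$$
|u|\le\Omega a_12^{rj_1},\qquad t_{k+1}-t_k\ge\frac{2\theta}{\Lambda(K+1)b_{\max}^{1/r}2^{j_1}}.\tag{15}
$$

This completes the proof. $\square$

**Remark 3.1.** For $r\ge2$, the functions $\ell_\pm$ are staircase functions. For every $r$, the set $\{(s,e):\ell_-(s)<e<\ell_+(s)\}$ is open, so it equals $\{\varphi>0\}$ for some smooth $\varphi\ge0$. The triggering condition can therefore be written as $1-\varphi(\hat e(t_k),\hat e(t))\ge1$. This is the form used in [1], with the internal model and observer deleted.

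**Remark 3.2.** The held sample serves as the memory: since the thresholds are distinct, it identifies both the mode and the node. By Step 1, a bounded set of initial states uses only finitely many thresholds. The theorem is an existence result. We give no estimate of the number of thresholds, and $\bar\nu$ may be very small. As in [1], the error is monitored continuously.

The next result shows that accuracy need not come at the price of a large input.

**Corollary 3.1.** Let $r\ge2$, and let $v$ be generated by a neutrally stable exosystem from a compact set. Suppose that the regulator equations have a smooth solution $(\mathbf z,\mathbf x,\mathbf u)(v,w)$. Suppose also that $\bar z=z-\mathbf z(v,w)$ satisfies (2) with $\gamma(s)=O(s)$ as $s\to0$. Then there is $C>0$ such that, for every $\epsilon\in(0,1]$, the laws of Theorem 3.1 can be chosen so that every solution eventually satisfies

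$$
|e|\le\epsilon,\qquad|u|\le C,\qquad t_{k+1}-t_k\ge\epsilon^{1/r}/C.
$$

*Proof.* The proof of Theorem 3.1 uses only (2) and (3). Apply it to the deviations of the states of (1) from $\mathbf z$ and $\mathbf x$. Then $d_i=g_i(z,y,v,w)-g_i(\mathbf z,q,v,w)$ for $i<r$, and $d_r$ has the additional term $-b\mathbf u$.

For $\epsilon\le1$, we therefore have $D_{2,i}=O(\epsilon)$ for $i<r$ and $D_{2,r}=O(1)$. Condition (7) for $m=0,1$ can be met with $j_1=j_0+2$ and $2^{j_0}=O(\epsilon^{-1/r})$. If there are infinitely many events, the result follows from (15). Otherwise $u$ is eventually constant, and boundedness of $x_r$ gives $b_{\min}|u|\le D_{0,r}$. $\square$

### D. The regularity of the law cannot be improved

Consider the plant

$$
y^{(r)}=u+v,\qquad\dot v=0,\quad|v|\le1,\qquad e=y,\tag{16}
$$

without noise. Let $u(t)=\kappa(y(t_k))$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$ is any sequence that is finite or tends to infinity.

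Say that $\kappa$ *admits the ultimate bound* $\epsilon$ if, for each initial state and each $v$, at least one such sequence gives $\limsup_{t\to\infty}|y(t)|\le\epsilon$. The sampling rule may thus use a clock, the full state and the disturbance.

**Theorem 3.2.** Let $\kappa:\mathbb R\to\mathbb R$ be locally bounded and admit an ultimate bound for (16).

1. If $r\ge2$, then $\kappa$ is not monotone.
2. If $r\ge3$, then $\kappa$ has infinitely many discontinuities.

*Proof.* Write $x_i=y^{(i-1)}$. If $|s|>\epsilon$ and $|\kappa(s)|\le1$, then $(s,0,\dots,0)$ is an equilibrium for $v=-\kappa(s)$ under every sampling sequence. Hence $|\kappa(s)|>1$ for $|s|>\epsilon$.

Suppose that $\kappa$ is monotone or has finitely many discontinuities. Then, for some $E>\epsilon$, it has constant sign on $[E,\infty)$ and on $(-\infty,-E]$. Set $v=0$. If $\kappa>1$ on $[E,\infty)$, the solution from $(E,0,\dots,0)$ diverges. The other half-line is treated in the same way. Thus

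$$
\kappa<-1\ \text{ on }[E,\infty),\qquad\kappa>1\ \text{ on }(-\infty,-E].\tag{17}
$$

Let $U=\sup_{[-E,E]}|\kappa|$.

**The case $r=2$.** By (17), a monotone $\kappa$ is nonincreasing. The energy $W=x_2^2/2-\int_0^y\kappa(s)\,ds$ then satisfies

$$
W(t)-W(t_k)=\int_{y(t_k)}^{y(t)}\big(\kappa(y(t_k))-\kappa(s)\big)\,ds\ge0,\qquad t\in[t_k,t_{k+1}].
$$

If $W(0)\ge EU+1/2$, then $|\dot y|\ge1$ whenever $|y|\le E$. Hence $y$ cannot eventually remain in $[-E,E]$, a contradiction.

**The case $r\ge3$.** We show that (17) alone is impossible. Put $V=\max\{2^{r-1},2EU\}$. Call a state $x$ *outgoing* if $x$ or $-x$ satisfies

$$
x_1=E,\qquad x_2\ge V,\qquad x_r\ge1,\qquad x_i\ge0\ \text{ for all }i.
$$

We claim that after an outgoing state, whatever input is being held, either $|y|>E$ forever or an outgoing state occurs on the opposite side. Such passages cannot accumulate in finite time, because $y$ is continuous. The claim thus gives $\limsup|y|\ge E$ from an outgoing initial state, which is the desired contradiction.

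Shift time and use symmetry so that the outgoing state occurs at time $0$ with $y=E$. Let $T>0$ be the first return to $E$. The input equals a constant $u_0$ on some interval $[0,t_*)$, where $0<t_*\le T$, and it is less than $-1$ on $[t_*,T)$.

Since $y$ returns, each of $x_2,\dots,x_r$ becomes negative before $T$. The input changes sign at most once, from nonnegative to negative. Downward induction on $i$ gives times

$$
0<T_r<T_{r-1}<\dots<T_2<T
$$

such that $x_i>0$ on $(0,T_i)$ and $x_i<0$ on $(T_i,T]$. In particular, $x_3$ is decreasing on $[T_3,T]$.

*The speed does not decrease.* Put $a=-x_3(T_2)>0$. We have $-x_3\le a$ on $[T_3,T_2]$ and $-x_3\ge a$ on $[T_2,T]$. Integrating $x_2x_3$ over these intervals gives

$$
\tfrac12x_2(T_3)^2\le a\big(y(T_2)-E\big)\le\tfrac12x_2(T)^2.
$$

Since $x_2(T_3)\ge x_2(0)$, it follows that

$$
x_2(T)\le-V.\tag{18}
$$

*The highest derivative returns with modulus at least two.* Put $Q=-x_r(T)$ and suppose that $Q<2$.

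If $u\le-1$ on $(T_r,T)$, then $T-T_r\le Q$ and $x_r\ge-Q$ on this interval. All $x_i(T_r)$ are nonnegative, so

$$
x_2(T)\ge-Q(T-T_r)^{r-2}>-2^{r-1}.
$$

This contradicts (18).

Otherwise, $T_r<t_*$ and $-1<u_0<0$. Then $u\le u_0$ throughout, so

$$
|u_0|T\le x_r(0)+Q<3x_r(0)\le rx_r(0).\tag{19}
$$

Since $x_r(t_*)<0$, we also have $T-t_*\le\int_{t_*}^T|u|\,dt\le Q<2$. Taylor's formula gives

$$
y(T)-E\ge VT+\frac{T^{r-1}}{r!}\big(rx_r(0)+u_0T\big)-\int_{t_*}^T(T-t)^{r-1}|u(t)-u_0|\,dt.
$$

The middle term is nonnegative by (19), and the integral is at most $2^{r-2}TQ$. Hence $y(T)-E\ge T(V-2^{r-2}Q)>0$, contradicting the definition of $T$. Therefore $x_r(T)\le-2$.

*Passage through $[-E,E]$.* The input held at $T$ is negative, so $u\le U$ as long as $y$ remains in $[-E,E]$. While $x_r<0$, the variables $x_2,\dots,x_{r-1}$ decrease. By (18), the passage takes at most $2E/V$, and in that time $x_r$ can increase by at most $2EU/V\le1$. Thus $x_r\le-1$ throughout, and $y$ reaches $-E$ in an outgoing state. This proves the claim. $\square$

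The plant (16) has the form (1) with no inverse dynamics. Theorems 3.1 and 3.2 therefore establish every entry of the table in Section I.

## IV. An Example

Consider the controlled hyper-chaotic Lorenz system of [1]:

$$
\begin{aligned}
\dot z_1&=\mathsf a_1z_1+\mathsf a_2x_1,&\dot x_1&=x_2+\mathsf a_4z_1+\mathsf a_5x_1-z_1z_2,\\
\dot z_2&=\mathsf a_3z_2+z_1x_1,&\dot x_2&=bu+\mathsf a_6z_1,
\end{aligned}
$$

with $e=x_1-v_1$, $\dot v_1=v_2$ and $\dot v_2=-v_1$. Let $v(0)$ range over a compact set. Let the parameters range over a compact set on which $\mathsf a_1,\mathsf a_3<0<b$.

The regulator equations have a polynomial solution [1], and the deviations from it satisfy

$$
\dot{\bar z}_1=\mathsf a_1\bar z_1+\mathsf a_2e,\qquad
\dot{\bar z}_2=\mathsf a_3\bar z_2+\bar z_1(e+v_1)+\mathbf z_1(v,w)e.
$$

Variation of constants and Young's inequality give (2) for $\bar z$, with $\gamma(s)=c(s+s^2)$ for some $c>0$.

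Since $r=2$, Theorem 3.1 and Corollary 3.1 give a smooth law

$$
u(t)=-\rho(\hat e(t_k))\,\hat e(t_k)
$$

for any prescribed accuracy $\epsilon\in(0,1]$. Its ultimate input bound is independent of $\epsilon$, and its inter-event times are eventually at least $\sqrt\epsilon/C$. The design in [1] for this plant uses a fourth-order internal model and a second-order observer.

## V. Conclusion

For systems in output feedback form with ISS inverse dynamics, positive high-frequency gain and known bounds, global robust practical output regulation needs no internal model, observer or clock. A static event-triggered law suffices for every relative degree. Over the whole class, monotone laws cease to suffice at relative degree two, and continuous laws at relative degree three.

The construction keeps the error oscillating, and it does not make the input approach its steady-state value. Reducing this oscillation and estimating the size of the threshold table remain open.

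## Appendix

### A. Proof of Theorem 3.1 for $r=1$

Put $\delta=\epsilon/5$, $\bar\nu=\delta/4$ and $\ell_\pm(s)=s\pm\delta$. Choose a locally bounded $\kappa$ such that, for $|s|\ge\delta$,

$$
s\kappa(s)<0,\qquad b_{\min}|\kappa(s)|\ge1+\Gamma_1\big(\gamma(3|s|)+4|s|\big).
$$

It can be a staircase function, or a smooth decreasing function $-\rho(s)s$ with $\rho>0$.

On $[t_k,t_{k+1})$ we have $|e|\le|s_k|+5\delta/4$. Suppose that $|s_k|\ge\delta$ and

$$
|z|\le\gamma(3|s_k|)+|s_k|\tag{20}
$$

on this interval. Then $\operatorname{sgn}(s_k)\dot e\le-1$. Since $2\bar\nu<\delta$, it follows that $|s_{k+1}|=|s_k|-\delta$.

Let $S_k=\max_{l\le k}|s_l|$. An increase of $S_k$ requires $|s_k|>S_k-\delta$. If also $S_k\ge\beta(|z(0)|,0)+3\delta$, then $|e|\le3|s_k|$ up to $t_{k+1}$. In that case (2) gives (20), and no increase occurs. Thus the samples are bounded, and so are $e,z,u$ and $\dot e$. The error moves by at least $\delta/2$ between events, which proves property 1.

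If there is a last sample $s_k$, then $|s_k|<\delta$. Otherwise (20) would eventually hold and force another event. If there are infinitely many events, let $S=\limsup|s_k|$. The samples take finitely many values. Hence $S\ge3\delta$ would imply infinitely many steps from modulus $S-\delta$ to modulus $S$. But eventually $|e|\le S+5\delta/4\le3(S-\delta)$, so (20) excludes such steps. Therefore $S<3\delta$.

In both cases, eventually $|e|\le17\delta/4<\epsilon$. The resulting ultimate bounds on $z,u$ and $\dot e$ are uniform, which gives $\tau_{\min}$. $\square$

### B. One technical lemma

**Lemma A.1.** Let $r\ge2$ and $H,\Omega,\mu>0$. There are $K=K(r,H,\Omega)\ge1$ and $K_0=K_0(r,H,\Omega,\mu)\ge1$ such that every solution of (5) on $[0,T]$ with $|\xi_1|\le H$, $|\omega|\le\Omega$ and $|p|\le1$ has the following properties.

(i) We have $|\xi(T)|\le K(1+|\xi(0)|)$. If $T\ge1$, then $|\xi(T)|\le K$.

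(ii) If $\xi_1$ makes $r$ consecutive increments of alternating sign and modulus at least $\mu$, then $|\xi(T)|\le K_0$.

*Proof.* With $c=3(\Omega+1)$, variation of constants gives

$$
\big|\xi(\tau)-\exp(A(\tau-\tau'))\xi(\tau')\big|\le c(\tau-\tau'),\qquad0\le\tau-\tau'\le1.\tag{21}
$$

The first component of $\exp(A(\tau-\tau'))\xi(\tau')$ is the polynomial $\sum_i\xi_i(\tau')(\tau-\tau')^{i-1}/(i-1)!$.

Fix $\Delta\in(0,1]$. If $T\ge\Delta$, take $\tau'=T-\Delta$. The polynomial is bounded by $H+c$ on an interval of length $\Delta$. By equivalence of norms, $\xi(\tau')$ is bounded in terms of $r,H,\Omega$ and $\Delta$. By (21), so is $\xi(T)$. Taking $\Delta=1$, and using (21) directly when $T<1$, proves (i).

For (ii), take $\Delta=\min\{1,\mu/(2c)\}$. If $T<\Delta$, then by (21) the polynomial for $\tau'=0$ also makes $r$ nonzero alternating increments. Its derivative has degree at most $r-2$ and would change sign $r-1$ times, which is impossible. Hence $T\ge\Delta$, and the preceding bound applies. $\square$

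## References

[1] W. Liu and J. Huang, "Global robust practical output regulation for nonlinear systems in output feedback form by output-based event-triggered control," arXiv:1803.01694, 2018.

[2] W. Liu and J. Huang, "Event-triggered global robust output regulation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. Huang and Z. Chen, "A general framework for tackling the output regulation problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] J. Peralez, V. Andrieu, M. Nadri, and U. Serres, "Event-triggered output feedback stabilization via dynamic high-gain scaling," arXiv:1605.07425, 2016.

[6] G. Zuo and L. Zhu, "Adaptive event-triggered control with sampled transmitted output and controller dynamics," arXiv:2407.11397, 2024.

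[7] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[8] C. Fernandez Lorden, E. Petri, W. P. M. H. Heemels, and A. Franci, "Proportional neuro-impulsive control of SISO LTI systems," arXiv:2611.13043, 2026.

[9] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*, Springer, 1996.

[10] E. Litsyn, Y. V. Nepomnyashchikh, and A. Ponosov, "Stabilization of linear differential systems via hybrid feedback controls," *SIAM J. Control Optim.*, vol. 38, 2000.

[11] S.-I. Niculescu and W. Michiels, "Stabilizing a chain of integrators using multiple delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[12] A. Selivanov and E. Fridman, "Sampled-data implementation of derivative-dependent control using artificial delays," arXiv:1801.05696, 2018.

[13] G. Bartolini, A. Ferrara, and E. Usai, "Output tracking control of uncertain nonlinear second-order systems," *Automatica*, vol. 33, 1997.

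[14] C. Davis, "Extrema of a polynomial," *Amer. Math. Monthly*, vol. 64, 1957.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] J. Mallet-Paret and G. R. Sell, "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *J. Differential Equations*, vol. 125, 1996.
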